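# One Noisy Bit Improves on Randomization in Partially Observable Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable Markovian decision process (POMDP), a stochastic memory-less policy can beat every deterministic one. We show that whenever this happens, one bit of memory does strictly better still. Almost every random rule for updating the bit will serve. The noise in the update is essential: no fixed amount of deterministically updated memory has the same property. We also determine how much the bit must gain. If randomization gains $\Delta$ and the bit gains a further $G$, then $\Delta=O(G^{\omega}\log(1/G))$ for discount factor $\gamma$, and $\Delta=O(G^{\omega/2}\log(1/G))$ for average payoff in environments that mix at rate $\gamma$. Here $\omega$ is a ratio of two elliptic integrals that depends only on $\gamma$ and the number of actions. Both exponents are optimal.

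## 1 INTRODUCTION

An agent that cannot see the state of its environment can respond by remembering or by randomizing. Singh, Jaakkola and Jordan (1994) proposed the second course as an alternative to the first. They gave a two-state POMDP in which tossing a coin beats both deterministic memory-less policies. In the same POMDP, alternating between the two actions beats the coin, and alternation takes only one bit of memory.

They treated these as two separate phenomena. This paper asks whether the first forces the second. Can there be an environment in which the coin is useful, but a bit of memory added to it is worthless?

There are reasons to expect such an environment. Memory can be useless until there is a great deal of it. Moreover, the obvious uses of a small memory, such as keeping a clock or recording the last few actions, can all fail to improve on a useful coin (Section 3.1).

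Nevertheless we prove that no such environment exists. We then find the exact exponent that relates the value of the coin to the value of the bit, for both discounted and average payoffs. The bounds do not depend on the number of states or observations.

## 2 PREVIOUS APPROACHES

The closest general result is that, for discounted payoffs, deterministic time-dependent memory-less policies do as well as stochastic ones (Sinha and Mahajan, 2024; see also Bagnell *et al.*, 2003). That result uses an unbounded clock. Sinha *et al.* (2024) study periodic policies. Lusena *et al.* (1999) examine the effect of added memory experimentally, and Poupart and Boutilier (2003) add controller nodes to escape local optima. Kutay *et al.* (2026) bound the loss of a finite memory relative to an unlimited one. We know of no earlier result guaranteeing that a memory of fixed size improves on randomization in every POMDP where randomization helps.

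It is known that noise can make a memory more powerful. Hellman and Cover (1971) showed that two randomized states can outperform any given number of deterministic states in hypothesis testing. Kalai and Solan (2003) compared random transitions with random actions. Our Fact 2 is a separation of this kind, in an environment where random actions are already strictly useful.

Several of our tools are borrowed. We use the performance difference identity (see Kakade and Langford, 2002). Our bit is a randomly rounded version of the importance-weighted eligibility trace of Precup *et al.* (2000). Allen *et al.* (2024) use analyticity to obtain an almost-everywhere statement about POMDPs, as we do. Bounding a power series from its values on a small set is the method of De *et al.* (2017) and Nazarov and Peres (2017) in trace reconstruction. Blaschke products are the usual extremal functions for such bounds (Fisher and Micchelli, 1980).

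## 3 PROBLEM FORMULATION

A POMDP has finite sets of states $\mathcal S$, observations $\mathcal X$ and actions $\mathcal A$, with $K=|\mathcal A|\ge2$. State $s$ yields observation $X$ with probability $P(X|s)$. Action $a$ has expected payoff $R^a(s)\in[0,1]$ and leads to $s'$ with probability $P^a(s,s')$. The first state has distribution $\rho$. Distributions are row vectors, and $\mathbf 1$ is the column of ones.

A *controller* $\mathcal C$ with $n$ memory states consists of an initial memory distribution, an action rule $\sigma(a|X,m)$, and an update rule $\kappa(m'|m,X,a)$. Its memory is *noiseless* if $\kappa$ is deterministic; the actions may still be random. Finite clocks and tapped-delay lines are noiseless memories. A controller with $n=1$ is a memory-less policy $\pi$. We write $P^\pi$ and $R^\pi$ for the transition matrix and payoff vector that it induces on $\mathcal S$.

The payoff $W(\mathcal C)$ is one of
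$$J(\mathcal C)=(1-\gamma)\,E\sum_{t\ge0}\gamma^tR_t,\qquad \Lambda(\mathcal C)=\lim_{N\to\infty}\frac1N\,E\sum_{t<N}R_t,$$
where $0<\gamma<1$.

**Assumption 1:** When the average payoff $\Lambda$ is used, the underlying chain is irreducible and aperiodic under every stationary policy.

Let $W_n$ be the supremum of $W$ over controllers with $n$ memory states, and let $W_{\rm det}$ be the best payoff of a deterministic memory-less policy. By continuity, $W_1$ is attained. The value of the coin and the value of the bit are
$$\Delta=W_1-W_{\rm det},\qquad G=W_2-W_1 .$$

Our examples all have a single observation. A controller is then described by the nonnegative matrices $M_a(m,m')=\sigma(a|m)\kappa(m'|m,a)$. Its memory is a Markov chain with matrix $T=\sum_aM_a$. From memory distribution $\nu$, it plays the word $a_1\cdots a_H$ with probability
$$\nu M_{a_1}\cdots M_{a_H}\mathbf 1. \tag{1}$$

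### 3.1 MEMORIES THAT DO NOT HELP

**Lemma 1:** For any $f:\mathcal A^H\to[-1,1]$ there is a one-observation POMDP satisfying Assumption 1 in which every controller has $\Lambda=\frac12+\frac18Ef$. The expectation is under Equation 1, with $\nu$ the long-run average distribution of the memory.

**Proof:** The states are pairs $(\pm,v)$, where $v$ is a word of length at most $H$. The payoff is $(1\pm f(v))/2$ if $|v|=H$, and $1/2$ otherwise. At each step, with probability $2^{-1/H}$, the action is appended to $v$, or $v$ is left unchanged if $|v|=H$. Otherwise the process restarts. A restart goes to $(+,\text{empty word})$ with probability $1/2$, and to a uniformly random state with probability $1/2$. All transition probabilities are positive.

Restarts are independent of the actions. If the last restart was uniform, the expected payoff is $1/2$ by symmetry. In the long run, with probability $1/4$ the last restart was of the other kind and at least $H$ actions have followed it. The payoff is then $(1+f)/2$, with $f$ evaluated at the first $H$ of those actions. Averaging over time gives the formula. □

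**Fact 1:** For every $n\ge2$ there is a POMDP in which all controllers with $n$ memory states have the same average payoff, while a larger controller does better.

**Proof:** Take $K=H=2n$. Let $f(v)$ be the sign of $v$ if $v$ is a permutation of the actions, and zero otherwise. Amitsur and Levitzki (1950) proved that for any $2n$ matrices of size $n\times n$, the signed sum of their products in all orders is zero. By Equation 1, every controller with $n$ memory states has $Ef=0$. The controller that repeats $1,1,2,3,\ldots,2n-1,2n,2n$ has $Ef=1/(2n+2)$. □

In Fact 1 the uniform policy is an optimal memory-less policy, but $\Delta=0$. In the next example the coin is strictly useful.

**Fact 2:** For every $n\ge2$ there is an average payoff POMDP with two actions in which $\Delta\ge1/32$, no noiseless memory with at most $n$ states improves on $W_1$, and yet $G\ge1/1728$.

**Proof:** Let $\ell=n!$ and $H=3\ell$. Let $\pi$ choose action 1 with probability $2^{-1/\ell}$, and put $c_a=\pi(a)^\ell$. Thus $c_1=1/2$ and $c_2\le1/2$. Let $I^a_j$ indicate that a word begins with $j\ell$ copies of $a$. Apply Lemma 1 to
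$$f=-\sum_{a=1,2}\left(I_3^a-2c_aI_2^a+c_a^2I_1^a\right),$$
which takes values in $[-1,1]$.

Consider a noiseless memory with at most $n$ states. The map on memory states produced by $\ell$ consecutive copies of $a$ is idempotent. So from any given memory state, $EI_j^a=y_ax_a^{j-1}$ for some $x_a,y_a\ge0$. Hence
$$Ef=-\sum_ay_a(x_a-c_a)^2\le0 .$$
The policy $\pi$ attains zero. The two deterministic policies have $Ef=-(1-c_a)^2\le-1/4$. This proves the first two claims.

Now let $q=3^{-1/\ell}$ and take
$$M_1=\begin{pmatrix}q&1-q\\0&q\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0\\1-q&0\end{pmatrix}.$$
Then $\nu=(\frac12,\frac12)$, and action 2 never occurs twice in a row. Also $EI_j^1=3^{-j}(1+jh)$, where $h=\ell(1-q)/(2q)\ge\frac12\log3>\frac12$. Therefore $Ef=h/36-1/108\ge1/216$. □

## 4 IMPROVING A FIXED POLICY

Fix an optimal memory-less policy $\pi$. Let $d$ be a deterministic policy that takes a most probable action of $\pi$ in each observation. That action has probability at least $1/K$, and $W(d)-W(\pi)\le-\Delta$.

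We use a bit $m\in\{-1,+1\}$ to lean toward $d$ or away from it:
$$\sigma(a|X,m)=\pi(a|X)+\epsilon m\,[\,d(a|X)-\pi(a|X)\,],\qquad|\epsilon|<1/K. \tag{2}$$
This rule has the same support as $\pi$, and gives the action of $d$ probability at least $1/K-|\epsilon|$.

An update rule for the bit is determined by the conditional mean of its next value. We will use
$$E[m'\mid m,X,a]=\eta+z\,m\,\frac{d(a|X)}{\sigma(a|X,m)}, \tag{3}$$
where the ratio is zero if $d(a|X)=0$. This is a valid rule whenever
$$|\eta|+\frac{|z|}{1/K-|\epsilon|}\le1. \tag{4}$$
The bit retains information only while the agent happens to act as $d$ would.

Let $V^\pi_\gamma$ be the discounted value function of $\pi$ on $\mathcal S$. For average payoff, let $V^\pi$ be the relative value function and $\mu$ the stationary distribution. Define the advantage vector $A$ and a function $\phi$ in the discounted case by
$$A=R^d+\gamma P^dV^\pi_\gamma-V^\pi_\gamma,\qquad \phi(z)=(1-\gamma)\sum_{t\ge0}(\gamma z)^t\rho\,(P^d)^tA,$$
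and in the average case by
$$A=R^d-\Lambda(\pi)\mathbf 1+P^dV^\pi-V^\pi,\qquad \phi(z)=(1-z)\sum_{t\ge0}z^t\mu\,(P^d)^tA .$$
In both cases $\phi$ is analytic for $|z|<1$, and
$$\lim_{z\uparrow1}\phi(z)=W(d)-W(\pi)\le-\Delta. \tag{5}$$
Indeed, the first sum telescopes at $z=1$. In the second, $\mu(P^d)^tA\to\Lambda(d)-\Lambda(\pi)$ by Assumption 1.

Let $p_t$ be the distribution of $s_t$, and let $u_t(s)=E[m_t1\{s_t=s\}]$. Write $\bar p$ and $\bar u$ for their long-run averages.

**Lemma 2:** Under Equation 2, with any update rule,
$$J(\mathcal C)-J(\pi)=\epsilon(1-\gamma)\sum_t\gamma^tu_tA,\qquad \Lambda(\mathcal C)-\Lambda(\pi)=\epsilon\,\bar uA, \tag{6}$$
$$p_{t+1}=p_tP^\pi+\epsilon\,u_t(P^d-P^\pi). \tag{7}$$
If the update rule is Equation 3, then also
$$u_{t+1}=\eta\,p_{t+1}+z\,u_tP^d. \tag{8}$$

**Proof:** Given $(s_t,m_t)$, the transition matrix is $P^\pi+\epsilon m_t(P^d-P^\pi)$, and the expected payoff has the same form. This gives Equation 7. By the Bellman equation for $\pi$, the conditional mean of
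$$R_t+\gamma V^\pi_\gamma(s_{t+1})-V^\pi_\gamma(s_t)$$
is $\epsilon m_tA(s_t)$. The same holds for $R_t-\Lambda(\pi)+V^\pi(s_{t+1})-V^\pi(s_t)$ in the average case. Summing with discounts, or averaging, gives Equation 6.

Finally, multiply Equation 3 by $\Pr(s_t=s,m_t=m)\,P(X|s)\,\sigma(a|X,m)\,P^a(s,s')$ and sum over $s,m,X,a$. The factor $\sigma$ cancels in the second term, which leaves Equation 8. □

### 4.1 DOES ONE BIT ALWAYS HELP?

**Theorem 1:** Under either payoff criterion, $\Delta>0$ implies $G>0$. Moreover, if $\Delta>0$, then for Lebesgue-almost every one-bit update rule $\kappa$ there is an action rule that beats every memory-less policy.

**Proof:** Take $m_0=1$ and use Equation 2. Let $\kappa$ range over the open cube of update rules whose probabilities all lie in $(0,1)$. By Equation 6,
$$W(\mathcal C)-W(\pi)=\epsilon\,g(\kappa,\epsilon),$$
where $g$ is a rational function with no poles for these $\kappa$ and $|\epsilon|<1/K$. In the discounted case this follows from the resolvent formula for the chain $(s_t,m_t)$. In the average case it follows because that chain is irreducible: the state can make every transition of $P^\pi$, and the bit can always take either value.

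By Equation 5, $\phi$ is not identically zero. Choose $z\in(0,1/(2K))$ with $\phi(z)\ne0$. Consider the rule of Equation 3 with $\epsilon=0$, taking $\eta=0$ in the discounted case and $\eta=1/2$ in the average case. This rule lies in the open cube. Equation 8 gives, respectively,
$$u_t=z^t\rho(P^d)^t,\qquad \bar u=\tfrac12\,\mu(I-zP^d)^{-1}.$$
So $g(\kappa,0)$ equals $\phi(z)$ or $\phi(z)/(2-2z)$, and is nonzero.

Thus the rational function $g(\cdot,0)$ is nonzero almost everywhere. Wherever it is nonzero, a small $\epsilon$ of the same sign gives $W(\mathcal C)>W(\pi)=W_1$. □

**Fact 3:** For discounted payoffs, if $W_n$ exceeds the payoff of every fully deterministic controller with $n$ memory states, then $W_{2n}>W_n$.

**Proof:** By linearity and relabeling, we may fix the initial memory state. Following Peshkin *et al.* (1999), form the POMDP with states $(s,m)$, observations $(X,m)$ and actions $(a,m')$. Its memory-less policies are the original $n$-state controllers, and deterministic policies correspond to fully deterministic controllers. Its one-bit controllers are $2n$-state controllers for the original POMDP. Apply Theorem 1. □

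## 5 THE VALUE OF A BIT

For average payoff, a quantitative statement needs a time scale. Call a POMDP *$\gamma$-mixing* if any two distributions $P^a(s,\cdot)$ and $P^{a'}(s',\cdot)$ are within total variation distance $\gamma$. The transition matrix of every policy then contracts zero-sum row vectors in $\ell_1$, and the oscillation of column vectors, by the factor $\gamma$.

Put $r=\gamma/K$ and
$$\omega=\int_\gamma^1\frac{dt}{\sqrt{(t^2-r^2)(1-r^2t^2)}}\Bigg/\int_r^1\frac{dt}{\sqrt{(t^2-r^2)(1-r^2t^2)}}\,. \tag{9}$$
Appendix A identifies $\omega$ as the harmonic measure of the segment $[-r,r]$ in the unit disc, seen from the point $\gamma$. It also shows that
$$\frac{\log(1/\gamma)}{\log(2K/\gamma)}\le\omega<\frac{\log(1/\gamma)}{\log(K/\gamma)}. \tag{10}$$
Below, $C$ denotes constants that depend only on $K$ and $\gamma$.

### 5.1 HOW MUCH DOES THE BIT GAIN?

**Theorem 2:** Suppose $G>0$. In every POMDP with discount factor $\gamma$,
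$$\Delta\le C\,G^{\omega}\,\bigl(2+\log(1/G)\bigr).$$
In every $\gamma$-mixing average payoff POMDP,
$$\Delta\le C\,G^{\omega/2}\,\bigl(2+\log(1/G)\bigr).$$

A bit can exploit $\phi(z)$ for real $|z|<1/K$, while Equation 5 concerns $z=1$. The following lemma, proved in Appendix A, connects the two.

**Lemma 3:** Let $F$ be a power series whose coefficients are at most 1 in modulus. Suppose $(r-|w|)^2|F(w)|\le\delta$ on $[-r,r]$, where $0<\delta\le1$. Then $|F(\gamma)|\le C\delta^\omega(2+\log(1/\delta))$.

**Proof of Theorem 2:** Put $F(w)=\phi(w/\gamma)$. For real $z$ with $|z|<1/K$, let $w=\gamma z$ and $\epsilon=(1/K-|z|)/2$. Then $r-|w|=2\gamma\epsilon$. Also $|z|/(1/K-\epsilon)\le1-K\epsilon$, so Equation 4 holds whenever $|\eta|\le\epsilon$.

*Discounted payoff.* Since $\|A\|_\infty\le1/(1-\gamma)$, the coefficients of $F$ are at most 1 in modulus. Take $\eta=0$ and $m_0=\pm1$. By Lemma 2 the gain over $\pi$ is exactly $\pm\epsilon\phi(z)$. Hence $\epsilon|\phi(z)|\le G$, and so $(r-|w|)^2|F(w)|\le G$. Since $|F(\gamma)|\ge\Delta$, Lemma 3 gives the result.

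*Average payoff.* The oscillation of $V^\pi$ is at most $1/(1-\gamma)$, so $\|A\|_\infty\le2/(1-\gamma)$. The constant term of $F$ is $\mu A$. For $t\ge1$ the coefficient of $w^t$ is
$$\gamma^{-t}(\mu P^d-\mu)(P^d)^{t-1}A .$$
By contraction, all coefficients are at most $2\|A\|_\infty/\gamma$ in modulus.

Averaging Equation 8 gives $\bar u=\eta\,\bar p\,(I-zP^d)^{-1}$, so $\|\bar u\|_1\le2|\eta|$. Averaging Equation 7 and using contraction gives $\|\bar p-\mu\|_1\le4\epsilon|\eta|/(1-\gamma)$. By Equation 6,
$$G\ \ge\ \epsilon\eta\,\bar p\,(I-zP^d)^{-1}A\ \ge\ \frac{\epsilon\eta\,\phi(z)}{1-z}-\frac{16\epsilon^2\eta^2}{(1-\gamma)^2}.$$
Take $\eta=\pm\epsilon\sqrt G$, which is allowed because $G\le1$. This yields $\epsilon^2|\phi(z)|\le C\sqrt G$. Now apply Lemma 3 to a constant multiple of $F$, with $\delta=\sqrt G$. □

### 5.2 CAN THE EXPONENTS BE IMPROVED?

The proof of Theorem 2 uses a small family of controllers. In the worst case, the full class of one-bit controllers has the same exponents.

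**Theorem 3:** Fix $K\ge2$ and $\gamma\in(0,1)$. Let $\theta>\omega$ in the discounted case, or $\theta>\omega/2$ in the average case. Then there is a sequence of one-observation POMDPs with $G\to0$ and $\Delta/G^\theta\to\infty$. They are ergodic under every stationary policy and, in the average case, $\gamma$-mixing.

We use two lemmas, proved in Appendices A and A.1.

**Lemma 4:** There are even functions $b_j$, analytic and bounded by 1 in the unit disc and with real coefficients, such that $b_j(r)=0$, $b_j$ increases on $[r,1)$, and, as $j\to\infty$,
$$b_j(\gamma)=e^{-j(\omega+o(1))},\qquad \max_{[-r,r]}\bigl(|b_j|+|b_j'|\bigr)\le e^{-j(1-o(1))}.$$

Fix an even $k\ge2$ and put $B(x)=b_j(\gamma x)^k$. Then $B$ is even and nonnegative on $[-1,1]$. By Lemma 4 there is a number $\beta=e^{-kj(1-o(1))}$ such that
$$B(1/K)=0,\qquad B'\ge-\beta\ \text{ on }[0,1],\qquad B(1)=\beta^{\omega+o(1)}. \tag{11}$$

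**Lemma 5:** Let $T$ be a $2\times2$ stochastic matrix, let $0\le M\le T$ entrywise, and let $\nu$ be a distribution. Put
$$\Phi(M)=\nu B(M)\mathbf 1+\gamma^8\,\nu(MT-TM)^4\mathbf 1 .$$
Then $\Phi(M)\ge-\beta$. If also $\nu T=\nu$, then $\Phi(M)\ge-C_k\,\beta^{2k/(k+6)}$, where $C_k$ depends only on $k$ and $\gamma$.

**Proof of Theorem 3:** Take non-commuting variables $x_a$, one for each action, and let $y=\sum_ax_a$. Let $f(v)$ be the coefficient of the word $v$ in
$$\sum_a\left[\,b_j(x_a)^k+(x_ay-yx_a)^4\,\right].$$
The Taylor coefficients of $b_j^k$ are at most 1 in modulus, and so are the coefficients of each fourth power. Thus $|f(v)|\le2K$.

First consider a countable POMDP. Its state is the word $v$ of actions played so far, and its payoff is $\frac12-f(v)/(4K)$. In the average case, each step also resets the state to the empty word with probability $1-\gamma$. Under either criterion, words of length $t$ receive total weight $(1-\gamma)\gamma^t$. By Equation 1,
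$$W(\mathcal C)=\frac12-c\sum_a\Phi(M_a),\qquad c=\frac{1-\gamma}{4K}.$$
In the discounted case $\nu$ is the initial memory distribution. In the average case $\nu$ is the long-run average memory distribution, so $\nu T=\nu$.

For a memory-less policy the $M_a$ are scalars, and the payoff is $\frac12-c\sum_aB(\pi(a))$. By Equation 11 the uniform policy is optimal, $W_1=\frac12$, and
$$\Delta\ge cB(1)=\beta^{\omega+o(1)}.$$
By Lemma 5, $G\le cK\beta$ in the discounted case, and $G\le cKC_k\beta^{2k/(k+6)}$ in the average case.

To make the POMDP finite, merge all words of length at least $H$ into one state with payoff $\frac12$. To make it ergodic, at each step replace the next state by a uniformly random one with probability $\xi$. The actions do not depend on the state, so these changes alter every controller's payoff by at most $\gamma^H+\xi/(1-\gamma)$. Choose $H$ and $\xi$ to make this at most $\beta^2$. The estimates above then persist up to constants, and in the average case the resets make the POMDP $\gamma$-mixing.

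For large $j$ we have $\Delta>0$, so $G>0$ by Theorem 1. In the discounted case take $k=2$. In the average case take $k$ so large that $2k\theta/(k+6)>\omega$. Letting $j\to\infty$ completes the proof. □

### 5.3 WHAT DOES UNLIMITED MEMORY GAIN?

Let $G_\infty$ be the gain over $W_1$ of the best history-dependent policy, and let $\omega_\infty=\log(1/\gamma)/\log(K/\gamma)$.

**Fact 4:** For discounted payoffs, $\Delta\le(2/\gamma)\,G_\infty^{\omega_\infty}$, and this exponent is optimal.

**Proof:** Write $\pi=\frac1Kd+(1-\frac1K)\pi'$, and implement $\pi$ by choosing between $d$ and $\pi'$ independently at each step. With probability $K^{-H}$ the first $H$ choices are all $d$, and the payoff is then at most $W_1-\Delta+\gamma^H$. Given any other outcome, it is at most $W_1+G_\infty$. Hence $\Delta\le\gamma^H+K^HG_\infty$. Choose $H$ with $r^{H+1}<G_\infty\le r^H$, or let $H\to\infty$ if $G_\infty=0$.

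For optimality, use the POMDP of Theorem 3 with the series $\sum_ax_a^j$. No policy earns more than $\frac12$. The uniform policy earns $\frac12-cKr^j$, and each deterministic memory-less policy earns $\frac12-c\gamma^j$. Since $\gamma^j=(r^j)^{\omega_\infty}$, the claim follows as $j\to\infty$. □

## 6 DISCUSSION

For discounted payoffs, Equation 10 and Fact 4 show that the exponent for one bit is strictly smaller than the exponent for unlimited memory. It is at least the exponent that unlimited memory has with twice as many actions. For $K=2$ and $\gamma=0.9$, $\omega\approx0.088$ and $\omega_\infty\approx0.132$. The guaranteed gain is therefore small when the horizon is long, and Fact 4 shows that more memory does not remove this feature.

The halving of the exponent for average payoff has a concrete cause. A discounted controller can bias its initial bit, and its gain is exactly linear in that bias. An average payoff controller must keep renewing the bias, which introduces a quadratic term. The commutator in Theorem 3 shows that an environment can charge for that term.

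We have not determined whether the logarithm in Theorem 2 is needed, or what the exponents are for three or more memory states. Our results establish that a better controller exists; they do not bound the experience needed to learn it.

## 7 Conclusion

Whenever a stochastic memory-less policy beats every deterministic one, a controller with one bit of memory does better still. The bit requires no state estimation, since its update rule can be drawn at random without knowledge of the environment. The guarantee fails if the memory is required to be noiseless, however large its fixed size.

## A Potential theory on the slit disc

Let $\Omega$ be continuous on the closed unit disc, harmonic in the open disc away from $[-r,r]$, equal to 1 on that segment, and equal to 0 on the unit circle. We first show that $\Omega(\gamma)=\omega$.

With principal square roots, the function
$$q(w)=w\sqrt{1-r^2/w^2}\,\sqrt{1-r^2w^2}$$
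is analytic and nonzero on the slit disc. On the unit circle $q(w)=w|1-r^2w^2|$. So $dw/q(w)$ is purely imaginary along the circle, and it is also purely imaginary along both sides of the slit. Hence $\operatorname{Re}\int_w^1dt/q(t)$ is single-valued and harmonic, vanishes on the circle, and is constant on the slit. Dividing by that constant gives $\Omega$, and Equation 9 is its value at $\gamma$.

The maximum principle on an annulus gives
$$\Omega(w)\le\frac{\log(1/|w|)}{\log(1/r)}\qquad(r\le|w|\le1), \tag{12}$$
with strict inequality in the interior. This proves the upper bound in Equation 10. For the lower bound, substitute $t=r\cosh v$ in Equation 9. The resulting integrand increases with $v$, so
$$\omega\ge\frac{\operatorname{arccosh}(K/\gamma)-\operatorname{arccosh}K}{\operatorname{arccosh}(K/\gamma)}\ge\frac{\log(1/\gamma)}{\log(2K/\gamma)}.$$

**Proof of Lemma 3:** Let $h(w)=(r^2-w^2)^2F(w)$. Since $2r<1$, we have $|h|\le\delta$ on the slit. Throughout the disc, $|h(w)|\le4/(1-|w|)$. Put $L=\log(1/\delta)$ and $r_1=\gamma^{1/(L+2)}$. Then $r_1>\gamma$ and $1-r_1\ge(1-\gamma)/(L+2)$.

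The function $\log|h|+L\Omega$ is subharmonic off the slit and at most 0 on it. On $|w|=r_1$, Equation 12 gives $L\Omega\le1$, so the function is at most $\log[4e(L+2)/(1-\gamma)]$ there. The maximum principle, applied at $w=\gamma$, gives
$$(\gamma^2-r^2)^2\,|F(\gamma)|\le\frac{4e(L+2)}{1-\gamma}\,\delta^\omega .\qquad\square$$

**Proof of Lemma 4:** The function $\Omega$ is superharmonic in the disc, because it is harmonic off the slit and takes its maximum value on the slit. By the Riesz representation theorem (Ransford, 1995, Chapter 4), a superharmonic function that is continuous on the closed disc and zero on its boundary is the Green potential of its Riesz measure. Thus
$$\Omega(w)=\int\Gamma(w,t)\,d\chi(t),\qquad \Gamma(w,t)=\log\left|\frac{1-tw}{w-t}\right|\ge0,$$
for a finite positive measure $\chi$ on $[-r,r]$. This measure is symmetric because $\Omega$ is even.

Choose finite multisets $Z_j\subset[-r,r]$, made of pairs $\{t,-t\}$ and containing $\{r,-r\}$, such that $\chi_j=\frac1j\sum_{t\in Z_j}\delta_t$ converges weakly to $\chi$. Put
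$$b_j(w)=\prod_{t\in Z_j}\frac{w-t}{1-tw}.$$
This function is even, is bounded by 1, vanishes at $r$, and increases on $[r,1)$. Also
$$-\tfrac1j\log|b_j(w)|=\int\Gamma(w,t)\,d\chi_j(t).$$
At $w=\gamma$ the integrand is continuous on $[-r,r]$, so the integral tends to $\omega$.

Now suppose $w_j\to w\in[-r,r]$. For every $N$ the function $\min(\Gamma,N)$ is jointly continuous. Letting $j\to\infty$ and then $N\to\infty$ gives
$$\liminf_j\int\Gamma(w_j,t)\,d\chi_j(t)\ge\Omega(w)=1 .$$
By compactness, $|b_j|\le e^{-j(1-o(1))}$ uniformly within distance $1/j$ of the slit. Cauchy's estimate gives a bound of the same form for $b_j'$ on the slit. □

### A.1 Controllers with two memory states

**Proof of Lemma 5:** A $2\times2$ matrix of trace zero squares to a multiple of $I$. Hence $(MT-TM)^4$ is a nonnegative multiple of $I$, and the second term of $\Phi$ is nonnegative.

Label the memory states so that $M_{11}\ge M_{22}$. Since $M$ is nonnegative with row sums at most 1, its eigenvalues are real and satisfy
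$$|\lambda_2|\le\lambda_1\le1,\qquad\lambda_2\le M_{22}\le M_{11}\le\lambda_1 .$$
Put $p=\nu M\mathbf 1$, so that $\lambda_2\le p\le1$. Let $D=(B(\lambda_1)-B(\lambda_2))/(\lambda_1-\lambda_2)$, or $D=B'(\lambda_1)$ if the eigenvalues coincide. By the Cayley–Hamilton theorem,
$$\nu B(M)\mathbf 1=B(\lambda_1)+D\,(p-\lambda_1). \tag{13}$$
If $p\le\lambda_1$, this is a convex combination of $B(\lambda_1)$ and $B(\lambda_2)$, and so $\Phi(M)\ge0$.

Assume from now on that $x=p-\lambda_1>0$. By evenness and Equation 11,
$$B(\lambda_1)-B(\lambda_2)=B(\lambda_1)-B(|\lambda_2|)\ge-\beta(\lambda_1-\lambda_2).$$
So $D\ge-\beta$, and this also holds when the eigenvalues coincide. Thus $\nu B(M)\mathbf 1\ge-\beta x\ge-\beta$, which proves the first claim.

Now suppose $\nu T=\nu$. Put $h=p-\lambda_2\ge x$ and $\tau=T_{12}+T_{21}$. We prove two lower bounds on $\Phi(M)$, one useful for large $h$ and one for small $h$.

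Stationarity gives $T=(1-\tau)I+\tau\mathbf 1\nu$. In a basis in which $\mathbf 1\nu=\operatorname{diag}(1,0)$, the upper left entry of $M$ is $p$. Multiplying out in that basis gives
$$(MT-TM)^2=\tau^2\det(M-pI)\,I=\tau^2xh\,I .$$
In the original basis, $M_{12}\le\tau\nu_2$ and $M_{21}\le\tau\nu_1$. Therefore
$$M_{11}\le\lambda_1<p\le\nu_1M_{11}+\nu_2M_{22}+2\tau\nu_1\nu_2,$$
which forces $M_{11}-M_{22}<2\tau$. Also $p\le M_{11}+\tau$, and $\lambda_2\ge M_{22}-\tau$ by Gershgorin's theorem. Hence $h\le4\tau$, and
$$\Phi(M)\ge-\beta x+\frac{\gamma^8h^6x^2}{256}\ge-\frac{64\beta^2}{\gamma^8h^6}. \tag{14}$$

Next, by Cauchy's estimate, $t\mapsto b_j(\gamma t)$ is Lipschitz on $[-1,1]$ with constant $L=1/(1-\gamma)$. Put $b=|b_j(\gamma\lambda_1)|$. Since $\lambda_1-\lambda_2\le h$, the mean value theorem gives $|D|\le kL(b+Lh)^{k-1}$. By Equation 13,
$$\Phi(M)\ge b^k-kLh\,(b+Lh)^{k-1}\ge-C_k'\,h^k, \tag{15}$$
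because $t^k-k(t+1)^{k-1}$ is bounded below for $t\ge0$.

Equations 14 and 15 give two upper bounds on $-\Phi(M)$. In their geometric mean with weights $k/(k+6)$ and $6/(k+6)$, the powers of $h$ cancel. This leaves $-\Phi(M)\le C_k\beta^{2k/(k+6)}$. □
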